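\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{observation}[thm]{Observation}
\DeclareMathOperator{\OPT}{OPT}

\title{A Short Proof That KNN-Based Outlier Detection\\ Achieves Robust Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{robust $k$-Means} problem asks for $k$ centers that serve all but $z$ input points cheaply. Suppose that every optimal cluster has at least $cz$ points, where $c>1$. A theorem of Jiang and Zhou states that deleting the $z$ points with the largest $K$-Nearest-Neighbor distances then reduces the problem to standard $k$-Means, at the loss of a factor $\Phi(c)$ defined by a quartic equation. Their proof treats three cases and balances them over two parameters. We give a proof that needs neither step. It consists of one counting lemma and Minkowski's inequality, and it gives the ratio $(1+\sqrt{6/(c-1)})^2$, which is smaller than $\Phi(c)$ for every $c>1$. We take $K=\lceil (c+2)z/3\rceil$ in place of their $K=(c+1)z/2$. The same lemma recovers $\Phi(c)$ for their $K$ when $c\ge1.06$, while an example with prescribed candidate centers shows that their $K$ does not achieve it at $c=1.02$.
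\end{abstract}

\section{Introduction}

A few distant points can dominate the $k$-Means objective. The robust version of the problem \cite{CKMN} therefore lets the algorithm discard $z$ points before it pays for the rest. A natural approach is to pick these points with an outlier detector and to pass the remainder to any $k$-Means algorithm. One of the simplest detectors is the \emph{vanilla KNN heuristic} \cite{RRS}, which discards the points that are farthest from their $K$-th nearest neighbors.

Jiang and Zhou \cite{JZ} gave a worst-case guarantee for this approach. Their main theorem \cite[Theorems 1.1 and 4.1]{JZ} says that it loses a factor of at most $\Phi(c)$ when all optimal clusters have at least $cz$ points; for example, $\Phi(3)=9$. Their proof, the only one we know of, measures distances in units of the score threshold between kept and discarded points. It derives two lower bounds on the optimum, bounds a ratio in each of three cases, and optimizes over both $K$ and the boundary between the cases. For general $c$, part of this optimization is left to the reader.

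\subsection{Our Contributions}

\textbf{A Short Proof.}
We prove the theorem for all $c>1$, with a smaller ratio that has a closed form.

\begin{thm}[Informal]\label{thm:informal}
If all optimal clusters have at least $cz$ points, where $c>1$, then the vanilla KNN heuristic reduces robust $k$-Means to standard $k$-Means with ratio $(1+\sqrt{6/(c-1)})^2<\Phi(c)$.
\end{thm}

The idea is that the KNN distance of a point estimates its distance to the optimal centers up to an \emph{additive} error. So when the heuristic keeps an outlier in place of an inlier, one distance grows by at most a fixed amount $\Delta$. There are at most $z$ such exchanges, so the square root of the cost grows by at most $\sqrt z\,\Delta$. The threshold never appears, and there are no cases to balance. The complete proof, including the rounding of $K$ and the comparison with $\Phi$, is in Section~\ref{sec:vanilla}.

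\textbf{The Choice of $K$.}
The formal theorem of \cite{JZ} asserts that some algorithm achieves $\Phi(c)$ with one call to a $k$-Means algorithm. The algorithm we use is theirs with a different $K$. Some change is needed to cover every $c>1$ and all the settings in \cite{JZ}: the case analysis there has a gap for $c$ close to $1$, and Observation~\ref{obs:example} gives an instance on which the original $K$ misses the bound. As a supplement, Section~\ref{sec:original} applies our lemma to the two unmodified algorithms of \cite{JZ}, OKMeans and OKMeans2. Table~\ref{tab:ratios} compares the ratios.

\begin{table}[t]
\caption{Ratios of the reductions, to two decimals. Each uses $k$ centers and discards exactly $z$ points.}
\label{tab:ratios}
\centering
\smallskip
\begin{tabular}{lcccccl}
\toprule
Algorithm & $c=2$ & $c=3$ & $c=4$ & $c=5$ & $c=10$ & Source\\
\midrule
OKMeans & 14.30 & 9 & 7.04 & 5.98 & 3.99 & \cite{JZ}\\
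OKMeans & 13 & 9 & 6.93 & 5.83 & 3.77 & Theorem~\ref{thm:original}\\
Algorithm~\ref{alg:knn} & 11.90 & 7.46 & 5.83 & 4.95 & 3.30 & Theorem~\ref{thm:main}\\
\midrule
OKMeans2 & 9 & 5.98 & 4.84 & 4.21 & 2.96 & \cite{JZ}\\
OKMeans2 & 9 & 5.83 & 4.64 & 4 & 2.78 & Theorem~\ref{thm:original}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{(Robust) Clustering}
Clustering with outliers goes back to Charikar et al.\ \cite{CKMN}. With no assumption on cluster sizes, Krishnaswamy et al.\ \cite{KLS} approximate robust $k$-Means within $53.002+\epsilon$, and a recent preprint of Jiang \cite{J} lowers this to $9+\epsilon$. Im et al.\ \cite{Im} gave a reduction to standard $k$-Means with ratio $9$, which discards up to $2z$ points when the optimal clusters have size at least $3z$. They already use the fact that a ball containing $2z$ points contains $z$ inliers.

From Jiang and Zhou \cite{JZ} we take the algorithm and the plan of comparing the wrongly kept points with the equally many wrongly discarded ones. The two triangle inequalities in our Lemma~\ref{lem:additive} also underlie their Lemmas 4.2 and 4.3. What we add is to express the errors through the sorted inlier distances, to sum them with Minkowski's inequality, and to choose $K$ accordingly.

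\subsection{Outlier Detection and KNN}
Ranking points by KNN distance is due to Ramaswamy et al.\ \cite{RRS}. In geometric inference, nearest-neighbor distances serve as robust estimates of the distance to a hidden set, following Chazal et al.\ \cite{CCM}. In particular, Buchet et al.\ \cite[Definition 2.3]{BDWW} assume additive bounds of the same kind as Lemma~\ref{lem:additive} as a sampling condition for denoising. Here the hidden set is the set of optimal centers, and the bounds follow from the cluster sizes. Our proofs do not rely on any result from these papers.

\section{Preliminaries}

\subsection{Problem Definition}
An instance $(X,k,z)$ consists of finitely many points $X$ in a metric space with distance $d$, possibly with repetitions, and integers $k\ge1$ and $1\le z<|X|$. Centers come from a fixed admissible set, which may be the whole space, the original input, or a list of candidates. For a set $C$ of $k$ centers and $S\subseteq X$, let
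\[
f(S,C)=\sum_{x\in S}d(x,C)^2,\qquad f_z(X,C)=\min_{Z\subseteq X,\ |Z|=z}f(X\setminus Z,C).
\]
Robust $k$-Means minimizes $f_z(X,C)$ over $C$. A $\beta$-approximation algorithm $\mathcal A$ for standard $k$-Means takes $S$ and returns centers of cost at most $\beta\min_C f(S,C)$.

\subsection{Notations}

\paragraph{The Optimal Solution.}
Fix optimal centers $C^*$, and write $h(x)=d(x,C^*)$ and $\OPT=f_z(X,C^*)$. The $z$ points with the largest $h$ are the \emph{outliers}. The others form the set $P$ of \emph{inliers}, which is divided into \emph{clusters} by nearest center. Ties are broken arbitrarily throughout. List the values of $h$ on $P$ as
\[
\rho_1\ge\rho_2\ge\dots\ge\rho_{|P|},\qquad\text{so that}\qquad \OPT=\sum_i\rho_i^2.
\]

\paragraph{KNN Distances.}
Let $r_K(x)$ be the $K$-th smallest of the distances $d(x,u)$, $u\in X$, where $u=x$ is included.

\paragraph{The Ratio $\Phi$.}
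With $a=(c-1)/2$, the ratio in \cite{JZ} is $\Phi(c)=\frac{(1+\sqrt a)^2}{a}(x^*)^2$, where $x^*$ is the unique root greater than $1$ of
\begin{equation}\label{eq:quartic}
\big[(1+\sqrt a)^2x^2-a\big](x-1)^2-2x+1=0.
\end{equation}
The ratio $\Psi(c)$ that \cite{JZ} states for OKMeans2 is defined in the same way with $a=c-1$.

\section{Main Results}

\subsection{Analysis of Vanilla KNN}\label{sec:vanilla}

\begin{thm}[Restatement of Theorem~\ref{thm:informal}]\label{thm:main}
Let $c>1$, and suppose that every cluster of $C^*$ has at least $cz$ points. Given a $\beta$-approximation algorithm $\mathcal A$ for $k$-Means, Algorithm~\ref{alg:knn} calls $\mathcal A$ once, and its discarded set $O$ and output $C$ satisfy
\[
f(X\setminus O,C^*)\le\Lambda(c)\OPT,\qquad f_z(X,C)\le\Lambda(c)\,\beta\OPT,
\]
where $\Lambda(c)=\big(1+\sqrt{6/(c-1)}\big)^2$. Moreover, $\Lambda(c)<\Phi(c)$.
\end{thm}

\begin{algorithm}[h]
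\caption{The vanilla KNN reduction of \cite{JZ}, with a new value of $K$}
\label{alg:knn}
\begin{algorithmic}[1]
\STATE $K\gets\lceil (c+2)z/3\rceil$
\STATE $O\gets$ the $z$ points $x\in X$ with the largest $r_K(x)$
\STATE \textbf{return} $C=\mathcal A(X\setminus O)$
\end{algorithmic}
\end{algorithm}

We first compare $r_K$ with $h$.

\begin{lem}\label{lem:additive}
Let $p,q\ge1$ be integers such that every cluster has at least $z+p+q-1$ points. Then for all $x\in X$ and $y\in P$,
\[
h(x)\le r_{z+p}(x)+\rho_p\qquad\text{and}\qquad r_{z+p}(y)\le h(y)+\rho_q.
\]
\end{lem}
\begin{proof}
For each $i$, at most $i-1$ inliers have $h>\rho_i$. The $z+p$ points nearest to $x$ include at least $p$ inliers, and hence a point $u$ with $h(u)\le\rho_p$. Thus $h(x)\le d(x,u)+h(u)\le r_{z+p}(x)+\rho_p$.

Likewise, all but at most $q-1$ points in the cluster of $y$ are within $\rho_q$ of its center. There are at least $z+p$ such points, and each is within $h(y)+\rho_q$ of $y$.
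\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b=(c-1)z/3$, $p=\lceil b\rceil$ and $q=\lceil 2b\rceil$, so that $K=z+p$. The integer $z+p+q-1$ is less than $cz+1$, so Lemma~\ref{lem:additive} applies. Put $\Delta=\rho_p+\rho_q$. A kept point $x\notin O$ and a discarded inlier $y\in O\cap P$ satisfy
\begin{equation}\label{eq:swap}
h(x)\le r_K(x)+\rho_p\le r_K(y)+\rho_p\le h(y)+\Delta.
\end{equation}
The sets $P$ and $X\setminus O$ have the same size, so the second arises from the first by at most $z$ exchanges of a discarded inlier for a kept outlier. By \eqref{eq:swap}, each exchange raises one coordinate of the nonnegative vector $(h(y))_{y\in P}$ by at most $\Delta$, and these coordinates are distinct. Minkowski's inequality (the triangle inequality in $\ell_2$) gives
\[
\sqrt{f(X\setminus O,C^*)}\le\sqrt{\OPT}+\sqrt z\,\Delta.
\]
The $q$ largest terms of $\OPT$ pay for $\Delta$:
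\[
\OPT\ge p\rho_p^2+(q-p)\rho_q^2=p(\rho_p^2-\rho_q^2)+q\rho_q^2\ge b(\rho_p^2+\rho_q^2)\ge \frac b2\,\Delta^2.
\]
Hence $z\Delta^2\le\frac{6}{c-1}\OPT$, and so $f(X\setminus O,C^*)\le\Lambda(c)\OPT$. The bound for $C$ follows from $f_z(X,C)\le f(X\setminus O,C)\le\beta f(X\setminus O,C^*)$.

It remains to compare the constants. Let $t=1/\sqrt a$, so that $\Lambda(c)=1+2\sqrt3\,t+3t^2$. Dividing \eqref{eq:quartic} by $a(x-1)^2$ shows that $\Phi(c)$ is the common value at $x^*$ of
\[
U_1(x)=(1+t)^2x^2\qquad\text{and}\qquad U_2(x)=1+\frac{2t^2}{x-1}+\frac{t^2}{(x-1)^2}.
\]
As $U_1$ increases and $U_2$ decreases, this value lies between $U_1(x)$ and $U_2(x)$ for every $x>1$. At $x_0=1+t/(1+t)$ we get $U_1(x_0)=1+4t+4t^2$ and $U_2(x_0)=2+4t+3t^2$. Both exceed $\Lambda(c)$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper is not needed for it.

\subsection{The Original Variants of KNN}\label{sec:original}

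The two algorithms of \cite{JZ} differ from Algorithm~\ref{alg:knn} only in the score that selects $O$. OKMeans uses $r_{z+p}(x)$ with $p=(c-1)z/2$. OKMeans2 uses $\sum_{i=1}^{p}r_{z+i}(x)$ with $p=(c-1)z$. As in \cite{JZ}, we take $p$ to be an integer. Lemma~\ref{lem:additive} handles both scores at once.

\begin{thm}\label{thm:original}
Suppose that every cluster of $C^*$ has at least $cz$ points, where $c>1$. For either algorithm, with $t=\sqrt{z/p}$,
\[
f(X\setminus O,C^*)\le\big(1+4t^2+4\min\{t,1\}\big)\OPT.
\]
This ratio is at most $\Phi(c)$ for OKMeans when $c\ge1.06$, and at most $\Psi(c)$ for OKMeans2 when $c\ge1.03$.
\end{thm}

Some lower limit on $c$ is necessary in the last sentence.

\begin{observation}\label{obs:example}
With prescribed candidate centers, OKMeans is not a $\Phi(c)$-approximate reduction for $c=1.02$, and OKMeans2 is not a $\Psi(c)$-approximate reduction for $c=1.01$. That is, $\min_C f(X\setminus O,C)/\OPT$ can exceed these ratios.
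\end{observation}

Both proofs are in Appendix~\ref{app:proofs}. The step of \cite{JZ} that fails is the assertion, in the proofs of their Lemmas B.3 and B.6, that the second case dominates the third. In their notation, the third bound equals $1+4t^2$ at $\lambda=0$ and $\delta=2$. For $t=10$ this is $401$, whereas $\Phi(1.02)=\Psi(1.01)\le400$.

\section{Conclusion}

The KNN heuristic works for robust $k$-Means because it ranks points by their distance to the optimal centers, up to an additive error that the optimal cost pays for. This gives the main theorem of Jiang and Zhou for every $c>1$, with a better constant. We do not claim that $\Lambda(c)$ is tight. We also have not determined whether the two unmodified algorithms meet $\Phi$ and $\Psi$ for $c$ near $1$ when centers may be placed anywhere.

\appendix

\section{Deferred Proofs}\label{app:proofs}

For both algorithms, $t=\sqrt{z/p}$ equals $1/\sqrt a$ for the corresponding $a$ in \eqref{eq:quartic}. Let $F(t)$ denote the corresponding ratio, $\Phi(c)$ or $\Psi(c)$. As shown in Section~\ref{sec:vanilla}, $F(t)$ lies between $U_1(x)$ and $U_2(x)$ for every $x>1$.

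\subsection{Proof of Theorem~\ref{thm:original}}

Let $\mu$ be the mean of $\rho_1,\dots,\rho_p$. Then $\rho_p\le\mu$ and $p\mu^2\le\rho_1^2+\dots+\rho_p^2$. For OKMeans, apply Lemma~\ref{lem:additive} with $q=p$. For OKMeans2, average the lemma over the parameter pairs $(i,p+1-i)$, $1\le i\le p$. As in \eqref{eq:swap}, both give $h(x)\le h(y)+2\mu$ for all $x\notin O$ and $y\in O\cap P$.

Let $j=|O\cap P|\le z$. We may assume $j\ge1$, since otherwise $X\setminus O=P$. Let $\lambda=\min_{y\in O\cap P}h(y)$, so that $\lambda\le\rho_j$. Then
\[
f(X\setminus O,C^*)-\OPT\le j\big((\lambda+2\mu)^2-\lambda^2\big)=4E,\qquad\text{where } E=j\mu^2+j\mu\lambda.
\]
From $j\mu^2\le t^2\OPT$ and $j\lambda^2\le\OPT$ we get $E\le(t^2+t)\OPT$.

We also have $E\le(t^2+1)\OPT$. Indeed, if $j\le p$ or $\mu\le\lambda$, then $j\mu^2\le\OPT$, and so $j\mu\lambda\le\OPT$. Otherwise $\OPT\ge p\mu^2+(j-p)\lambda^2$ and $p\lambda^2\le j\mu\lambda$. Since $t^2\ge j/p$, this gives
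\[
(t^2+1)\OPT\ge j\mu^2+\Big(p\mu^2+\frac{j^2}{p}\lambda^2\Big)-p\lambda^2\ge j\mu^2+2j\mu\lambda-j\mu\lambda=E.
\]
This proves the ratio $G=1+4t^2+4\min\{t,1\}$.

The stated ranges of $c$ give $t<6$. For $t\le3$ we have $U_1(x_0)\ge G$, and $U_2(x_0)-G$ equals $1-t^2$ if $t\le1$ and $(t-1)(3-t)$ if $t\ge1$, so it is nonnegative too. For $3\le t<6$,
\[
U_1(7/4)-G=\frac{(31-5t)(3t-1)}{16}\ge0,\qquad U_2(7/4)-G=\frac{4(t^2-9)}{9}\ge0.
\]
Hence $G\le F(t)$. \qed

\subsection{Proof of Observation~\ref{obs:example}}

In both claims $t=10$. Since $U_1(20/11)=400$ and $U_2(20/11)<395$, we have $F(10)\le400$. Work on the real line with $k=1$ and $z=10^6$, and let $0$ be the only candidate center.

For OKMeans, place $1{,}009{,}999$ points at $0$, $10{,}001$ points at $1$, and $z$ points at $1.999$. The cluster has $1.02z$ points, and $\OPT=10{,}001$. With $K=1{,}010{,}000$, the points at $0$ have score $1$ and all others have score $0.999$. So only points at $0$ are discarded, and the remaining cost is $4{,}006{,}002>400\OPT$.

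The loss can also reach the final output. Add $3.938$ as a second candidate. Its cost on $X\setminus O$ is $4{,}001{,}111.004$, so an exact $\mathcal A$ returns it. The points of $O$ are the farthest from it, so this is also its robust cost, which exceeds $400\OPT=4{,}000{,}400$.

For OKMeans2, again with the single candidate $0$, place $z$ points at $0$, $10^4$ points at $1$, and $z$ points at $1.999$. The cluster has $1.01z$ points, and $\OPT=p=10^4$. The points at $0$ have score $p$ and all others have score $0.999p$. The remaining cost is $4{,}006{,}001>400\OPT$. \qed

\end{document}
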